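# The slowdown caused by a better splitting in alternating double splitting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison theorem for Alternating Double Splitting (ADS) schemes asserts that the TG-ADS scheme cannot become slower when its inner splitting is replaced by a better one. We show that this is false, and we determine the size of the failure. Let $\tau=1/\log(1/\rho)$, where $\rho$ is the convergence factor. Suppose that $\tau\le s$ before the replacement, and that $\tau\le t$ for the outer splitting used alone. For double regular splittings of non-singular M-matrices, the supremum of $\tau$ after the replacement is $t$, whatever the value of $s$. If, in addition, the coefficient matrix is symmetric, the outer splitting matrix is an M-matrix and $s,t\ge1$, the supremum has exact order $s^2\log(1+t/s^2)$. In this case we also find the sharp leading constant as $t/s^2\to\infty$. Both main constructions replace block Jacobi by block Gauss–Seidel. The same orders hold for the HT-ADS scheme.

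## 1. Introduction

Consider a linear system $Ax=f$ with a real non-singular matrix $A$. A double splitting $A=P-R+S$, introduced by Woźnicki [13], gives the iteration
$$x^{k+1}=P^{-1}(Rx^k-Sx^{k-1}+f).$$
Shen and Huang [11] studied its convergence for monotone matrices, and Li, Cui and Wu [7] compared it with single splittings. In 2019, Li, Fan and Zheng [8] combined two double splittings in one scheme. In 2020, Nandi, Mishra and Mishra [9] extended it to rectangular matrices under the name TG-ADS, and added the HT-ADS scheme.

Let $T_j$ be the iteration matrix of the double splitting $A=P_j-R_j+S_j$. Let $W_{ij}$ be that of the TG-ADS scheme with inner splitting $i$ and outer splitting $j$. The theory in [9] has two central comparisons. The first is $\rho(W_{ij})\le\rho(T_j)$. The second, Theorem 3.10 of [9], is a rule for choosing the inner splitting. Under regularity assumptions, it asserts that
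$$P_1^{-1}\ge P_2^{-1}\quad\text{and}\quad\big(P_1^{-1}R_1\ge P_2^{-1}R_2\ \text{ or }\ P_1^{-1}S_1\ge P_2^{-1}S_2\big)\tag{1.1}$$
imply $\rho(W_{13})\le\rho(W_{23})$. Its non-singular case is attributed in [9] to Theorem 3.2 of [8]; we rely on that restatement.

For single regular splittings, such a rule is classical and is due to Varga [12] and Woźnicki (see [14]). Elsner [3] showed that it can fail for two weak regular splittings, but holds if one of them is regular.

This article shows that the ADS rule fails even when all three splittings are regular, and finds the best statement that can replace it. Put $\tau(X)=1/\log(1/\rho(X))$, the asymptotic number of iterations that reduce the error by the factor $e$. Let the splittings be double regular and satisfy (1.1), with $\tau(W_{23})\le s$ and $\tau(T_3)\le t$.

* For non-singular M-matrices, the supremum of $\tau(W_{13})$ is $t$ (Theorem 3.3). Knowing $\rho(W_{23})$ to be small therefore adds nothing to the first comparison.
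* If $A$ is also symmetric, $P_3$ is an M-matrix and $s,t\ge1$, the supremum has exact order $s^2\log(1+t/s^2)$ (Theorem 3.9). As $t/s^2\to\infty$, it is asymptotic to
$$\frac{s\,\log(t/s^2)}{(1-q)\log(1/q)},\qquad\text{where}\quad \frac{4q}{(1+q)^2}=e^{-1/s},\quad 0<q<1 .$$

For fixed $s$, the second result lowers the bound $t$ of [9] to $O(\log t)$ and shows that the logarithm is necessary. Its proof borrows an idea from random walks on groups, where Ledrappier [6] and Gouëzel, Mathéus and Maucourant [4] bounded the entropy in terms of the spectral radius. We need a different inequality, with a different constant, because a splitting of a symmetric matrix need not be symmetric.

Section 2 collects the prerequisites. Section 3 proves the bounds and constructs the extremal matrices. Section 4 gives examples that can be checked by hand, and Section 5 concludes.

## 2. Prerequisites

Inequalities between matrices or vectors, and powers of vectors, are entrywise. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors. A matrix $A$ is *monotone* if $A^{-1}\ge0$. An *M-matrix* is a monotone matrix with non-positive off-diagonal entries. A *Stieltjes matrix* is a symmetric M-matrix; it is positive definite. We set $\tau(X)=0$ if $\rho(X)=0$.

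### 2.1. Spectral radius and non-negative matrices

**Theorem 2.1** ([2, 12]). *Let $X\ge0$ be square. Then $\rho(X)$ is an eigenvalue with a non-negative eigenvector, called a Perron vector, and $\rho(X)$ is non-decreasing in the entries of $X$. If $Xx\ge\mu x$ with $0\ne x\ge0$, then $\rho(X)\ge\mu$. If $Xx\le\mu x$ with $x>0$, then $\rho(X)\le\mu$.*

We use Theorem 2.1 without further mention.

**Theorem 2.2** (Kingman [5]). *If each entry of a square matrix $X(\sigma)$ is log-convex or identically zero on an interval, then so is $\rho(X(\sigma))$.*

Write $[X,Y]=\begin{pmatrix}X&Y\\ I&0\end{pmatrix}$, so that $\rho([X,0])=\rho(X)$. The next lemma is a quantitative form of Lemma 2.2 of [11].

**Lemma 2.3.** *Let $X,Y\ge0$ and $r=\rho(X+Y)$. Then $\rho([X,Y])\ge\min\{1,r\}$. If $r<1$, then $\rho([X,Y])\le\sqrt r$.*

*Proof.* For the first claim, apply $[X,Y]$ to $(x,x)$, where $x$ is a Perron vector of $X+Y$. For the second, let $\mu=\rho([X,Y])>0$. A Perron vector has the form $(\mu x,x)$, and $\mu^2x=\mu Xx+Yx$. Hence $\mu^2\le\max\{1,\mu\}\,r$. This forces $\mu<1$, and then $\mu^2\le r$. ∎

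The following is a form of geometric symmetrization (see Schwenk [10]).

**Lemma 2.4.** *Let $P=D-Q$ be an M-matrix with diagonal part $D$. Let $V\ge0$ and $c>0$ satisfy $c\,\rho(P^{-1}V)\le1$, and put $K=Q+cV$. Then, for all $\xi\ge0$,*
$$\sum_{i,j}\sqrt{K_{ij}K_{ji}}\,\xi_i\xi_j\le\sum_iD_{ii}\xi_i^2 .$$

*Proof.* By continuity we may assume $c\,\rho(P^{-1}V)<1$. Then $y=(P-cV)^{-1}\mathbf 1>0$ and $Ky\le Dy$. Now sum the inequalities
$$2\sqrt{K_{ij}K_{ji}}\,\xi_i\xi_j\le K_{ij}\xi_i^2y_j/y_i+K_{ji}\xi_j^2y_i/y_j .\qquad∎$$

### 2.2. Double splittings

For a double splitting $A=P_i-R_i+S_i$, put
$$N_i=-S_i,\quad B_i=P_i^{-1}R_i,\quad C_i=P_i^{-1}N_i,\quad H_i=B_i+C_i=I-P_i^{-1}A .$$
Its iteration matrix is $T_i=[B_i,C_i]$. The splitting is *double regular* if $P_i^{-1},R_i,N_i\ge0$. It is *double weak regular* if $P_i^{-1},B_i,C_i\ge0$.

Multiplying $A$ and all its splittings on the left by a positive diagonal matrix preserves these classes, condition (1.1) and all iteration matrices. Our results on Stieltjes matrices therefore cover M-matrices that become symmetric in this way. The convection–diffusion matrix in Example 4.1 of [9] is one of them.

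## 3. Main results

### 3.1. Formulation of the comparison problem

The TG-ADS scheme with inner splitting $i$ and outer splitting $j$ is
$$y^k=P_i^{-1}(R_ix^k+N_ix^{k-1}+f),\qquad x^{k+1}=P_j^{-1}(R_jx^k+N_jy^k+f).$$
Its iteration matrix, and the sum of the two upper blocks of that matrix, are
$$W_{ij}=[B_j+C_jB_i,\ C_jC_i],\qquad \widehat H_{ij}=B_j+C_jH_i .$$

Three double splittings of a monotone matrix $A$ form an *admissible triple* if splittings 1 and 3 are double regular, splitting 2 is double weak regular, and (1.1) holds. An admissible triple is a *Stieltjes triple* if $A$ is a Stieltjes matrix and $P_3$ is an M-matrix. Define
$$\Phi(s,t)=\sup\{\tau(W_{13}):\ \tau(W_{23})\le s,\ \tau(T_3)\le t\},$$
where the supremum is over admissible triples of all orders. Let $\Psi(s,t)$ be the same supremum over Stieltjes triples.

Both constructions below use an M-matrix $A$ indexed by $0,\dots,n$ and partitioned into the blocks $\{0\}$ and $\{1,\dots,n\}$. The *standard pair* consists of block Gauss–Seidel ($P_1$ is the block lower triangular part of $A$) and block Jacobi ($P_2$ is the block diagonal part), with $S_1=S_2=0$. Both are double regular. They satisfy (1.1), because $P_1^{-1}-P_2^{-1}=P_1^{-1}(P_2-P_1)P_2^{-1}\ge0$.

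### 3.2. Convergence analysis

We first show that the side conditions in [9] hold automatically in our setting. The last assertion below is the non-singular case of Theorem 3.5 of [9], proved here for completeness.

**Theorem 3.1.** *Let splittings $i$ and $j$ of a monotone matrix $A$ be double weak regular, and let $\widehat A=(I-S_jP_i^{-1})A$. Then $\rho(W_{ij})<1$, the number $1$ is not an eigenvalue of $S_jP_i^{-1}$, and $\widehat A^{-1}P_j\ge0$. If splitting $j$ is double regular, then $\rho(W_{ij})\le\rho(T_j)<1$.*

*Proof.* Let $y=A^{-1}\mathbf 1>0$. Then $H_iy=y-P_i^{-1}\mathbf 1<y$, and so $\widehat H_{ij}y\le H_jy<y$. Thus $\widehat H_{ij}$ and $H_j$ have spectral radius below $1$. By Lemma 2.3, so do $W_{ij}$ and $T_j$. The identity $\widehat A=P_j(I-\widehat H_{ij})$ gives the next two assertions.

Let splitting $j$ be double regular and let $\rho(T_j)<\mu<1$. Since $T_j/\mu$ is similar to $[B_j/\mu,C_j/\mu^2]$, Lemma 2.3 gives $\rho(B_j/\mu+C_j/\mu^2)<1$. Hence
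$$x=(P_j-R_j/\mu-N_j/\mu^2)^{-1}\mathbf 1>0 .$$
We have $Ax\ge\mathbf 1$, so $H_ix\le x$. It follows that
$$\mu B_jx+C_j(\mu B_i+C_i)x\le\mu B_jx+C_jx\le\mu^2x .$$
Thus $W_{ij}(\mu x,x)\le\mu(\mu x,x)$, and $\rho(W_{ij})\le\mu$. ∎

The range and null space conditions in [9] are trivial for non-singular matrices. So every admissible triple satisfies all hypotheses of Theorem 3.10 of [9], which would give $\Phi(s,t)\le s$.

Next, define
$$\Lambda(z)=\rho\big((P_3-zR_3)^{-1}N_3H_1\big)=\rho\Big(\sum_{k\ge0}z^kB_3^kC_3H_1\Big)\qquad(z>0,\ z\rho(B_3)<1).$$
The matrix $H_3H_1$ is the iteration matrix of the classical alternating scheme studied by Benzi and Szyld [1]. That scheme uses the same two solves per step as TG-ADS.

**Theorem 3.2.** *Let splittings 1 and 3 of a monotone matrix be double regular. Then*
$$\Lambda(1)\le\rho(H_3H_1)\le\rho(W_{13}),\qquad \rho(B_3)\le\rho(W_{13}).$$
*For an admissible triple, also $\max\{\Lambda(1),\rho(B_3)\}\le\rho(W_{23})$.*

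*Proof.* The bounds on $\rho(B_3)$ follow from $B_3\le\widehat H_{i3}$ and Lemma 2.3.

Put $U=P_3-R_3$ and $G=U^{-1}N_3=I-U^{-1}A$. Then $U^{-1}=(I-B_3)^{-1}P_3^{-1}\ge P_3^{-1}$. The matrices $AGA^{-1}=N_3U^{-1}$ and $AH_iA^{-1}=(R_i+N_i)P_i^{-1}$, $i=1,3$, are non-negative. Hence $GH_1$ and $H_3H_1$ have Perron vectors $x$ and $x'$ with $Ax\ge0$, $AH_1x\ge0$ and $Ax'\ge0$. Therefore
$$H_3H_1x-GH_1x=(U^{-1}-P_3^{-1})AH_1x\ge0,$$
$$\widehat H_{13}x'-H_3H_1x'=B_3P_1^{-1}Ax'\ge0 .$$
With Lemma 2.3, these give the first chain of inequalities. In particular, $\Lambda(1)<1$.

For an admissible triple, $H_2x-H_1x=(P_1^{-1}-P_2^{-1})Ax\ge0$. Also $C_3H_1x=\Lambda(1)(I-B_3)x$. Thus
$$\widehat H_{23}x\ge B_3x+\Lambda(1)(I-B_3)x\ge\Lambda(1)x,$$
and Lemma 2.3 completes the proof. ∎

### 3.3. Comparison results: TG-ADS scheme for monotone matrices

Without symmetry, nothing of the comparison rule survives.

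**Theorem 3.3.** *For all $s,t>0$, we have $\Phi(s,t)=t$. The supremum is approached by M-matrices with $P_3=I$ and the standard pair.*

*Proof.* Theorem 3.1 gives $\Phi(s,t)\le t$. Let $\gamma=e^{-1/t}$ and $n\ge3$. Put $P_3=I$ and $A=I-R_3-N_3$, where
$$R_3=\gamma\Big(e_ne_0^T+\sum_{i=1}^{n-2}e_ie_{i+1}^T\Big),\qquad N_3=\gamma^2\big(e_0e_1^T+e_{n-1}e_n^T\big).$$
Then $A$ is a strictly diagonally dominant M-matrix. The positive vector $(\gamma\mathbf 1,\mathbf 1)$ is an eigenvector of $T_3$ for the eigenvalue $\gamma$, so $\tau(T_3)=t$.

Take the standard pair. The vector $y=H_ix$ satisfies $y_1=\gamma^ny_n$, where $y_n=\gamma^3x_1$ for $i=1$ and $y_n=\gamma x_0$ for $i=2$. Hence
$$\widehat H_{13}=R_3+(\gamma^{n+5}e_0+\gamma^5e_{n-1})e_1^T,\qquad \widehat H_{23}=R_3+(\gamma^{n+3}e_0+\gamma^3e_{n-1})e_0^T .$$
The graph of each matrix has exactly one cycle, and its weight is $\gamma^{n+3}$. For $\widehat H_{13}$ it is $1\to2\to\dots\to n-1\to1$. For $\widehat H_{23}$ it is the loop at $0$. Since $C_1=C_2=0$,
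$$\tau(W_{13})=\frac{(n-1)\,t}{n+3},\qquad \tau(W_{23})=\frac{t}{n+3}.\tag{3.1}$$
Now let $n\to\infty$. ∎

### 3.4. Comparison results: TG-ADS scheme for Stieltjes matrices

For $b\ge1$, define $\beta$, $q\in(0,1)$ and $g=g(b)$ by
$$\beta=e^{-1/b}=\frac{4q}{(1+q)^2},\qquad g=(1-q)\log\frac1q .$$
Writing $q=e^{-2h}$ gives $bg=(1+q)\,h\tanh h/\log\cosh h$. Since $\tanh$ is increasing and concave, $\frac12h\tanh h\le\log\cosh h\le h\tanh h$. Together with $4q\ge1/e$, this yields
$$1\le b\,g(b)\le4,\qquad \log(1/q)<3 .\tag{3.2}$$
Moreover, $b\,g(b)\to4$ as $b\to\infty$.

The constant $g$ enters through a scalar inequality. Put
$$J(X,Y)=(X-Y)\log\frac XY,\qquad \ell=2+\frac{2q\log(1/q)}{1-q}\le4,\qquad M=3000 .$$

**Lemma 3.4.** *Let $\pi,\pi'\in\mathbb R^3$ be probability vectors, and let $c(\pi)=\pi_1+\pi_2/\sqrt\beta$. For all $X,Y>0$,*
$$J(X,Y)\ge(g\pi_2-M\pi_3)X+(g\pi_2'-M\pi_3')Y+\ell\big(X+Y-2c(\pi)c(\pi')\sqrt{XY}\big).$$

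*Proof.* The right side is affine in each of $\pi$ and $\pi'$, so it suffices to consider unit vectors. By symmetry there are four cases.

Case (i): $\pi=\pi'=e_1$. The Cauchy–Schwarz inequality for $\int_Y^Xr^{-1/2}dr$ gives $J\ge4(\sqrt X-\sqrt Y)^2$.

Case (ii): $\pi=e_2$, $\pi'=e_1$. By homogeneity, let $X=1$ and $Y=y^2$. We must show that
$$\varphi(y)=2(y^2-1)\log y-g-\ell\Big(1+y^2-\frac{1+q}{\sqrt q}\,y\Big)\ge0 .$$
The definitions of $g$ and $\ell$ give $\varphi(\sqrt q)=\varphi'(\sqrt q)=0$. Also
$$\varphi''(y)=2(\log y^2+y^{-2})+6-2\ell\ge8-2\ell\ge0 .$$
Hence $\varphi\ge0$.

Case (iii): $\pi=\pi'=e_2$. We may assume $Y\le X$. From $\varphi(1)\ge0$ we get
$$g\le2\ell(\beta^{-1/2}-1)\le2\ell(\beta^{-1}-\beta^{-1/2}).$$
Thus $0\ge gY-2\ell(\beta^{-1}-\beta^{-1/2})\sqrt{XY}$. Add this to the inequality of Case (ii).

Case (iv): $\pi'=e_3$. Since $g,\ell\le4$, the right side is at most $8X-(M-4)Y$. The inequality $\log r\ge1-1/r$ gives $X\log(X/Y)\ge9X-e^8Y$ and $Y\log(Y/X)\ge-X$. So $J\ge8X-e^8Y$, and $e^8<M-4$. ∎

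In the next two lemmas we drop the index 3 from $P_3$, $R_3$ and $N_3$. Let $D$ be the diagonal part of $P$, and put
$$Q=D-P,\qquad E=D-A=Q+R+N .$$
We use the following hypothesis, under which $Q\ge0$ and $E$ is symmetric.

**(H)** $A=P-R-N$ is a Stieltjes matrix, $P$ is an M-matrix and $R,N\ge0$. Moreover, $\rho(P^{-1}R)\le e^{-1/b}$ and $\rho(P^{-1}(R+N))\le e^{-1/t}$, where $b\ge1$ and $t>0$.

**Lemma 3.5.** *Assume (H). Then*
$$\mathbf 1^TR\mathbf 1\le t\,\mathbf 1^TA\mathbf 1 .\tag{3.3}$$
*If also $A\mathbf 1\ge0$, then for all $p\ge M$ and $v\ge0$,*
$$g\,\langle v^{p-1},Rv\rangle\le(p+2)\,\langle v^{p-1},(A+N)v\rangle .\tag{3.4}$$

*Proof.* Let $V=R+N$ and $K=Q+e^{1/t}V$. If $E_{ij}>0$, convexity gives $K_{ij}\ge E_{ij}\exp(V_{ij}/(tE_{ij}))$. Hence
$$\sqrt{K_{ij}K_{ji}}\ge E_{ij}+\frac{V_{ij}+V_{ji}}{2t}.$$
Lemma 2.4 with $\xi=\mathbf 1$ now gives (3.3).

For (3.4), we may assume $v>0$ by continuity. Put $k=A\mathbf 1$, $X_{ij}=v_i^{p-1}v_j$ and
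$$\Delta_{ij}=v_i^p+v_j^p-X_{ij}-X_{ji}=(v_i^{p-1}-v_j^{p-1})(v_i-v_j)\ge0 .$$
The symmetry of $E$ gives
$$\langle v^{p-1},Av\rangle=\sum_ik_iv_i^p+\tfrac12\sum_{i,j}E_{ij}\Delta_{ij}.\tag{3.5}$$
We have $v_i^p-X_{ij}=X_{ij}(v_i/v_j-1)\ge X_{ij}\log(v_i/v_j)$. Adding the same inequality with $i$ and $j$ exchanged, and using $X_{ij}/X_{ji}=(v_i/v_j)^{p-2}$, we obtain
$$J(X_{ij},X_{ji})\le(p-2)\Delta_{ij}.$$

Now let $K=Q+R/\beta$. For $E_{ij}>0$, apply Lemma 3.4 with $X=X_{ij}$, $Y=X_{ji}$ and
$$\pi=(Q_{ij},R_{ij},N_{ij})/E_{ij},\qquad \pi'=(Q_{ji},R_{ji},N_{ji})/E_{ij}.$$
By the Cauchy–Schwarz inequality, $c(\pi)^2\le K_{ij}/E_{ij}$ and $c(\pi')^2\le K_{ji}/E_{ij}$. Therefore
$$\begin{aligned}(p-2+\ell)E_{ij}\Delta_{ij}\ge{}&(gR_{ij}-MN_{ij})X_{ij}+(gR_{ji}-MN_{ji})X_{ji}\\&+\ell\Big(E_{ij}(v_i^p+v_j^p)-2\sqrt{K_{ij}K_{ji}}\,(v_iv_j)^{p/2}\Big).\end{aligned}$$
This is trivial when $E_{ij}=0$. Take half the sum over $i,j$. By Lemma 2.4 with $\xi=v^{p/2}$, the last line contributes at least $-\ell\sum_ik_iv_i^p$. Since $\ell\le4$ and $k\ge0$, (3.5) gives
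$$(p+2)\langle v^{p-1},Av\rangle\ge\langle v^{p-1},(gR-MN)v\rangle .$$
As $M\le p+2$, (3.4) follows. ∎

We next bound $\Lambda$ at a point to the right of $1$, uniformly in the inner splitting.

**Lemma 3.6.** *Assume (H), and let splitting 1 be double weak regular. Let $a\ge1$, $p\ge M$, $\delta=g/(p+3)$ and $w=(1+\delta)^{1/a}$. Then*
$$\Lambda(w)^a\le1+4(p+3)\Big(\frac t{ab}\Big)^{1/p}.$$

*Proof.* By (3.2), $\delta<1/b$. So $w<1/\beta$, and $\Lambda=\Lambda(w)$ is defined. We may assume $\Lambda>1$. Take a Perron vector $x$, so that $\Lambda(P-wR)x=NH_1x$.

*Step 1: removing the inner splitting.* Let $y$ minimize $y^TAy$ subject to $y\ge x$. (This is the least superharmonic majorant of potential theory.) The optimality conditions say that $Ay\ge0$, and that $y_i=x_i$ whenever $(Ay)_i>0$. Hence $H_1x\le H_1y\le y$, and
$$\Lambda(P-wR)x\le Ny .$$

If $y_i=0$, then $(Ay)_i\ge0$ forces $E_{ij}=0$ whenever $y_j>0$. So $A,P,R,N$ are block diagonal with respect to the support of $y$ and its complement. Restrict them, and $x$, to the support. Then multiply each matrix on both sides by $\operatorname{diag}(y)$. These operations preserve (H).

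With the new matrices and $u_i=\Lambda x_i/y_i$, we have
$$k=A\mathbf 1\ge0,\qquad (P-wR)u\le N\mathbf 1,\qquad u_i=\Lambda\ \text{ whenever }k_i>0 .$$
Put $\kappa=\sum_ik_i>0$.

*Step 2: a change of variable.* The middle inequality reads
$$k_iu_i\le\sum_j\big[Q_{ij}(u_j-u_i)+R_{ij}(wu_j-u_i)+N_{ij}(1-u_i)\big].$$
For $u_i>1$, multiply by $au_i^{a-1}$ and use $au_i^{a-1}(r-u_i)\le r^a-u_i^a$ for $r\ge0$. This gives
$$ak_iu_i^a\le\sum_j\big[Q_{ij}(u_j^a-u_i^a)+R_{ij}((1+\delta)u_j^a-u_i^a)+N_{ij}(1-u_i^a)\big].$$
Let $v_j=\max\{u_j^a-1,0\}$, so that $u_j^a\le1+v_j$. At every index with $v_i>0$, we get
$$(a-1)k_iv_i+\big((A+N-\delta R)v\big)_i\le\delta(R\mathbf 1)_i .\tag{3.6}$$

*Step 3: an energy estimate.* Put
$$\mathcal E=(a-1)\sum_ik_iv_i^p+\langle v^{p-1},(A+N)v\rangle .$$
By (3.5), $\mathcal E\ge a\kappa(\Lambda^a-1)^p>0$. By (3.4), $\delta\langle v^{p-1},Rv\rangle\le\frac{p+2}{p+3}\mathcal E$. Multiply (3.6) by $v_i^{p-1}$, sum, and apply Hölder's inequality:
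$$\frac{\mathcal E}{p+3}\le\delta\sum_{i,j}R_{ij}v_i^{p-1}\le\Big(\delta\sum_{i,j}R_{ij}v_i^p\Big)^{1-1/p}\big(\delta\,\mathbf 1^TR\mathbf 1\big)^{1/p}.$$

In the notation of Lemma 3.5, $X_{ji}\le\max\{v_j^p,X_{ij}\}$, and so $v_i^p\le\Delta_{ij}+2X_{ij}$. Hence
$$\delta\sum_{i,j}R_{ij}v_i^p\le2\delta\mathcal E+2\mathcal E\le4\mathcal E .$$
Using (3.3), we obtain $\mathcal E^{1/p}\le4(p+3)(\delta t\kappa)^{1/p}$. The lower bound for $\mathcal E$ and $\delta<1/b$ finish the proof. ∎

Interpolation between $1$ and $w$ now gives the upper bound.

**Theorem 3.7.** *Let $A$ be a Stieltjes matrix. Let splitting 1 be double weak regular, and let splitting 3 be double regular with $P_3$ an M-matrix. Suppose that $a,b\ge1$, $t>0$ and*
$$\Lambda(1)\le e^{-1/a},\qquad\tau(B_3)\le b,\qquad\tau(T_3)\le t .$$
*Put $\lambda=\log(1+t/(ab))$. Then, with an absolute constant $c_0$,*
$$\tau(W_{13})\le\frac a{g(b)}\Big(\lambda+c_0(1+\lambda)^{2/3}\Big).$$

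*Proof.* By Lemma 2.3, $\rho(H_3)\le\rho(T_3)$, so (H) holds. In the notation of Lemma 3.6,
$$\Lambda(w)\le e^{\Gamma/a},\qquad\text{where }\ \Gamma=\lambda/p+\log(4p+13).$$
Let $\theta=1/(1+\Gamma+2\log(1+\delta))$. Theorem 2.2 applies to $\sigma\mapsto\Lambda(e^\sigma)$, since sums of exponentials with non-negative coefficients are log-convex or zero. It gives
$$\Lambda(w^\theta)\le\Lambda(1)^{1-\theta}\Lambda(w)^\theta\le e^{(\theta-1+\theta\Gamma)/a}=w^{-2\theta}.$$

Let $\mu=\rho(W_{13})<1$, and suppose that $\mu>w^{-\theta}$. A Perron vector $(\mu x,x)$ satisfies
$$\mu^2(I-B_3/\mu)x=C_3(\mu B_1+C_1)x\le C_3H_1x .$$
Since $(I-B_3/\mu)^{-1}\ge0$, we get $\mu^2\le\Lambda(1/\mu)\le\Lambda(w^\theta)\le w^{-2\theta}$. This is a contradiction.

Thus $\mu\le w^{-\theta}$. Using $g\le4$ and $1/\log(1+\delta)\le1+1/\delta\le(p+7)/g$, we obtain
$$\tau(W_{13})\le a\Big(2+\frac{1+\Gamma}{\log(1+\delta)}\Big)\le\frac ag\Big(\lambda+\frac{7\lambda}p+8+(p+7)\big(1+\log(4p+13)\big)\Big).$$
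Choose $p=M\sqrt{1+\lambda}$. ∎

The next construction shows that the leading term cannot be improved.

**Theorem 3.8.** *Let $a,b\ge1$ and $\lambda=\log(1+t/(ab))\ge50$. There is a Stieltjes triple, with $A$ tridiagonal and with the standard pair as inner splittings, such that*
$$\tau(H_3H_1)\le a,\quad\tau(B_3)\le b,\quad\tau(W_{23})\le\max\{a,b\},\quad\tau(T_3)\le t$$
*and*
$$\tau(W_{13})\ge\frac a{g(b)}\,(\lambda-2\log\lambda-15).$$

*Proof.* By (3.2), we can choose an integer $n$ such that $L=n\log(1/q)$ satisfies
$$\lambda-2\log\lambda-3\le L\le\lambda-2\log\lambda .$$
Put $\nu=\log(1/q)/(1-q)\le1+\log(1/q)\le4$, and $m=n(1-q)=L/\nu>9$. Let $\alpha=e^{-1/a}$, $q_1=1/n$, and $q_i=q$ for $2\le i\le n$. Define
$$(P_3x)_0=x_0,\qquad(P_3x)_i=(1+q_i)x_i-q_ix_{i-1}\quad(1\le i\le n),$$
$$R_3=\sum_{i=1}^{n-1}e_ie_{i+1}^T,\qquad N_3=\alpha e_0e_1^T+e_ne_n^T,\qquad A=P_3-R_3-N_3 .$$

The matrix $A$ is tridiagonal with negative sub- and superdiagonal, and $A\mathbf 1=(1-\alpha)e_0$. So it is an irreducibly diagonally dominant M-matrix, and a positive row scaling makes it symmetric. The matrix $P_3$ is a triangular M-matrix. By Section 2.2, we may compute before scaling. For the standard pair,
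$$H_1x=\alpha x_1\mathbf 1,\qquad H_2x=(\alpha x_1,x_0,\dots,x_0)^T .$$
In particular, $H_3H_1\mathbf 1=\alpha H_3\mathbf 1\le\alpha\mathbf 1$, so $\tau(H_3H_1)\le a$.

*The matrix $B_3$.* Let $\omega=2q/(1+q)$, $y_0=\omega$, and $y_i=\omega^i$ for $i\ge1$. Since $\omega\le\beta$ and $\omega^2=\beta((1+q)\omega-q)$, we have $R_3y\le\beta P_3y$. Thus $\tau(B_3)\le b$.

*The matrix $W_{23}$.* Both $P_3$ and $R_3+N_3H_2=R_3+(\alpha e_0+e_n)e_0^T$ are block lower triangular. The diagonal blocks of $\widehat H_{23}$ are therefore $\alpha$ and the trailing block of $B_3$. Since $C_2=0$, we get $\tau(W_{23})\le\max\{a,b\}$.

*The matrix $T_3$.* Now let $y=A^{-1}\mathbf 1$, $d_i=y_i-y_{i-1}$ and $d_{n+1}=0$. The equations $Ay=\mathbf 1$ read
$$(1-\alpha)y_0=1+\alpha d_1,\qquad q_id_i=1+d_{i+1}\quad(1\le i\le n).$$
Hence all of $d_1,\dots,d_n$ are positive, $\sum_{i\ge2}d_i\le d_1$, and
$$1\le d_1=n\sum_{j=0}^{n-1}q^{-j}\le\frac{Le^L}{g}\le bLe^L .$$
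As $1/(1-\alpha)\le2a$, the largest entry of $y$ is $y_n\le6ad_1$. From $(R_3+N_3)y\le y_nAy$ we get $\rho(H_3)\le y_n/(1+y_n)$. By Lemma 2.3,
$$\tau(T_3)\le2(1+y_n)\le14ab\,Le^L\le14ab\,e^\lambda/\lambda\le ab(e^\lambda-1)=t .$$

*The matrix $W_{13}$.* Put
$$\sigma=\frac{(1-q)^2}{a(m-3)},\qquad\eta_0=-\frac2a,\qquad\eta_i=\sigma+q_i\eta_{i-1}\quad(1\le i\le n).$$
Then $\eta_i=\sigma\frac{1-q^i}{1-q}-\frac2{an}q^{i-1}$ for $i\ge1$, and therefore
$$\sum_{i=1}^n\eta_i\ge\frac{\sigma(m-1)}{(1-q)^2}-\frac2{am}=\frac1a\Big(1+\frac2{m-3}-\frac2m\Big)\ge\frac1a .$$
Let $x_0=1$ and $x_{i+1}=e^{-\eta_i}x_i$ for $0\le i\le n$. Then $x_0=\alpha^2x_1$ and $x_{n+1}\le\alpha x_1$. For $1\le i\le n$, the inequality $e^r\ge1+r$ gives
$$q_ix_{i-1}+e^\sigma x_{i+1}=x_i\big(q_ie^{\eta_{i-1}}+e^{\sigma-\eta_i}\big)\ge(1+q_i)x_i .$$
Consequently $x=(x_0,\dots,x_n)^T$ satisfies $P_3x\le e^\sigma(R_3+N_3H_1)x$. Thus $\rho(W_{13})\ge e^{-\sigma}$, and
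$$\tau(W_{13})\ge\frac1\sigma=\frac ag(L-3\nu)\ge\frac ag(L-12).\qquad∎$$

Combining the last two results gives the main theorem.

**Theorem 3.9.** *There are absolute constants $c_1,c_2,c_3>0$ such that, for all $s,t\ge1$ and $\lambda=\log(1+t/s^2)$,*
$$c_1s^2\lambda\le\Psi(s,t)\le c_2s^2\lambda\qquad\text{and}\qquad\Big|\frac{g(s)}s\,\Psi(s,t)-\lambda\Big|\le c_3(1+\lambda)^{2/3}.$$

*Proof.* Consider a Stieltjes triple with $\tau(W_{23})\le s$ and $\tau(T_3)\le t$. By Theorem 3.2, it satisfies the hypotheses of Theorem 3.7 with $a=b=s$. This gives the upper half of the second estimate. The lower half follows from Theorem 3.8 if $\lambda\ge50$, and from $\Psi\ge0$ otherwise. For the first estimate there are two cases.

Case (i): $t\ge e^{50}s^2$. Theorems 3.7 and 3.8, with (3.2), give $s^2\lambda/8\le\Psi(s,t)\le c_2s^2\lambda$.

Case (ii): $t<e^{50}s^2$. Now $s^2\lambda$ and $t$ agree up to absolute factors, and $\Psi(s,t)\le t$ by Theorem 3.1. It remains to show that $\Psi(s,t)\ge e^{-50}t$. If $t\ge e^{50}$, apply Case (i) to $s'=e^{-25}\sqrt t\in[1,s]$ and use $\Psi(s,t)\ge\Psi(s',t)$. If $t<e^{50}$, the scalar splittings $P_i=1$, $R_i=1/e$, $S_i=0$ give $\Psi(s,t)\ge1$. ∎

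We have not tried to optimize the absolute constants. Theorems 3.2, 3.7 and 3.8 also compare TG-ADS with the classical alternating scheme.

**Corollary 3.10.** *Let splittings 1 and 3 of a Stieltjes matrix be double regular, with $P_3$ an M-matrix. Let $\tau(H_3H_1)\le a$, $\tau(B_3)\le b$ and $\tau(T_3)\le t$, where $a,b\ge1$. Then, as $t/(ab)\to\infty$,*
$$\max\{\tau(H_3H_1),\tau(B_3)\}\le\tau(W_{13})\le(1+o(1))\,\frac a{g(b)}\log\frac t{ab},$$
*and the factor $a/g(b)$ is best possible.*

**Remark 3.1.** Requiring both alternatives in (1.1) does not restore the comparison rule. In the standard pair, replace $(R_2,N_2)$ by $(R_1,R_2-R_1)$. Then both alternatives hold and $H_2$ is unchanged. By Lemma 2.3, $\tau(W_{23})$ at most doubles.

### 3.5. Comparison results: HT-ADS scheme

The HT-ADS iteration matrix of [9] is $\mathcal W_{ij}=[C_j+B_jB_i,\ B_jC_i]$. Define $\Phi_{HT}$ and $\Psi_{HT}$ by using $\mathcal W$ in place of $W$.

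**Corollary 3.11.** *For $s,t>0$, we have $t/2\le\Phi_{HT}(s,t)\le2t$. For $s\ge1$ and $t\ge2$, both estimates of Theorem 3.9 hold for $\Psi_{HT}$, with other absolute constants.*

*Proof.* Exchanging $R_3$ and $N_3$ turns $\mathcal W_{i3}$ into $W_{i3}$. It preserves $H_3$ and both classes of triples. By Lemma 2.3, $\tau(T_3)$ lies in $[\tau(H_3),2\tau(H_3)]$ before and after the exchange. Hence
$$\Psi(s,t/2)\le\Psi_{HT}(s,t)\le\Psi(s,2t),$$
and likewise for $\Phi$. Halving or doubling $t$ changes $\lambda$ by at most $\log2$, and by at most a factor of $2$. ∎

## 4. Numerical examples

All values in this section come from closed formulas.

**Example 4.1.** The comparison rule already fails for order two. Let
$$A=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\quad P_3=\begin{bmatrix}2&0\\-1&2\end{bmatrix},\quad R_3=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad S_3=\begin{bmatrix}0&-1\\0&0\end{bmatrix}.$$
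Take Gauss–Seidel as splitting 1 and Jacobi as splitting 2, with $S_1=S_2=0$. Then
$$\widehat H_{13}=\begin{bmatrix}0&1/4\\0&5/8\end{bmatrix},\qquad\widehat H_{23}=\begin{bmatrix}1/2&0\\1/4&1/2\end{bmatrix},$$
so $\rho(W_{13})=5/8>1/2=\rho(W_{23})$.

This also locates the gap in [9]. The argument there infers $Ax\ge0$ from $(I-S_3P_1^{-1})Ax\ge0$ for a Perron vector $x$. Here $x=(2,5)^T$ gives $(I-S_3P_1^{-1})Ax=(3/2,3)^T$, but $Ax=(-1,3)^T$.

**Example 4.2.** The table evaluates (3.1) for $t=10$.

| Order of $A$ | $\rho(W_{23})$, block Jacobi | $\rho(W_{13})$, block Gauss–Seidel | $\rho(T_3)$ | $\tau(W_{13})/\tau(W_{23})$ |
|---|---|---|---|---|
| 8 | 0.3679 | 0.8465 | 0.9048 | 6 |
| 18 | 0.1353 | 0.8825 | 0.9048 | 16 |
| 48 | 0.0067 | 0.8970 | 0.9048 | 46 |
| 98 | 0.000045 | 0.9011 | 0.9048 | 96 |

**Example 4.3.** Theorem 3.9 fails if both inner splittings are only double weak regular. Let $0<\gamma<1$ and $0<c\le1$, and put
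$$A=\begin{bmatrix}1&-\gamma\\-\gamma&1\end{bmatrix},\qquad Z_c=\begin{bmatrix}\frac1{1-\gamma^2}&\frac\gamma{1-\gamma^2}\\0&c\end{bmatrix},\qquad I-Z_cA=\begin{bmatrix}0&0\\c\gamma&1-c\end{bmatrix}\ge0 .$$
Take $P_1^{-1}=Z_1$, $P_2^{-1}=Z_c$, $S_1=S_2=0$, $P_3=I$ and $R_3=0$. Then (1.1) holds, and
$$\rho(W_{23})=c\gamma^2,\qquad\rho(W_{13})=\gamma^2,\qquad\rho(T_3)=\sqrt\gamma .$$
So $\tau(W_{13})=\tau(T_3)/4$, while $\tau(W_{23})\to0$ as $c\to0$.

## 5. Conclusions

We have determined how much an ADS scheme for a non-singular system can lose when its inner splitting is improved in the sense of (1.1). For double regular splittings, the findings are as follows.

* On M-matrices, the comparison rule of [9] is false. The bound $\rho(W_{13})\le\rho(T_3)$ cannot be improved, however small the prescribed positive bound on $\rho(W_{23})$ is.
* On Stieltjes matrices, with $P_3$ an M-matrix and $s,t\ge1$, the worst case has order $s^2\log(1+t/s^2)$. It is asymptotic to $(s/g(s))\log(t/s^2)$ as $t/s^2\to\infty$, and tridiagonal matrices attain this.
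* The HT-ADS scheme has the same worst-case orders, and the same leading constant in the Stieltjes case.

We do not know whether the logarithmic upper bound holds when $P_3$ has positive off-diagonal entries, as it may for an incomplete factorization.

## References

[1] Benzi, M., Szyld, D. B., Existence and uniqueness of splittings for stationary iterative methods with applications to alternating methods, Numer. Math. 76 (1997) 309–321.

[2] Berman, A., Plemmons, R. J., Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

[3] Elsner, L., Comparisons of weak regular splittings and multisplitting methods, Numer. Math. 56 (1989) 283–289.

[4] Gouëzel, S., Mathéus, F., Maucourant, F., Sharp lower bounds for the asymptotic entropy of symmetric random walks, Groups Geom. Dyn. 9 (2015) 711–735; arXiv:1209.3378.

[5] Kingman, J. F. C., A convexity property of positive matrices, Quart. J. Math. 12 (1961) 283–284.

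[6] Ledrappier, F., Sharp estimates for the entropy, in: Harmonic Analysis and Discrete Potential Theory, Plenum, New York, 1992, 281–288.

[7] Li, C.-X., Cui, Q.-F., Wu, S.-L., Comparison theorems for single and double splittings of matrices, J. Appl. Math. (2013), Article ID 827826.

[8] Li, R., Fan, H. T., Zheng, B., An effective stationary iterative method via double splittings of matrices, Comput. Math. Appl. 77 (2019) 981–990.

[9] Nandi, A. K., Mishra, N., Mishra, D., Alternating stationary iterative methods based on double splittings, arXiv:2005.07499 (2020).

[10] Schwenk, A. J., Tight bounds on the spectral radius of asymmetric nonnegative matrices, Linear Algebra Appl. 75 (1986) 257–265.

[11] Shen, S.-Q., Huang, T.-Z., Convergence and comparison theorems for double splittings of matrices, Comput. Math. Appl. 51 (2006) 1751–1760.

[12] Varga, R. S., Matrix Iterative Analysis, Springer, Berlin, 2009.

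[13] Woźnicki, Z. I., Estimation of the optimum relaxation factors in partial factorization iterative methods, SIAM J. Matrix Anal. Appl. 14 (1993) 59–73.

[14] Woźnicki, Z. I., Matrix splitting principles, Int. J. Math. Math. Sci. 28 (2001) 251–284.
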